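# Herding Is Optimal One-Bit Learning: The Exact Error of Tandem Networks with Bounded Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of learning from a sequence of private signals. In a herd, selfish agents see all earlier actions. In a tandem network, cooperating agents follow jointly optimized rules, but each sees only one bit from her predecessor. For binary signals we prove that, unless the herd starts in a cascade, its $n$th agent does exactly as well as the best tandem of length $n$. Both match a single Bayesian who is told only the lengths of the first two runs of signals. This holds for every $n$, with any number of states and any single-crossing pay-off, provided indifferent agents always choose the same action. We then determine the optimal limiting error of a tandem, for two states and every prior, for all bounded log-concave signals. It is the Bayes error of two waiting times. For arbitrary bounded signals we obtain the best possible bounds in terms of the range of the likelihood ratio.

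## I. Introduction

Suppose that customers decide one after another whether to buy an item of unknown quality. Each holds a noisy private signal and sees what the earlier customers did. In the models of [1]–[3], they soon enter an *information cascade*, in which actions no longer depend on signals. When the likelihood ratio of a signal is bounded, the customers can settle on the wrong action [4].

Now suppose that a planner dictates how every agent behaves, but each agent may pass only one bit to the next. This is a *tandem network*, or equivalently a hypothesis test with one bit of memory and a clock. Cover [5] showed that its error can be driven to zero when the likelihood ratio is unbounded. With a bounded likelihood ratio this is impossible [6]–[8]. To our knowledge, the smallest achievable error has not been determined, even for binary signals.

In this paper we determine it for all bounded log-concave signals, and show that for binary signals the herd attains it. Our results are as follows.

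- With binary signals, the $n$th agent of a herd, the best tandem of length $n$, and a Bayesian who sees two run lengths all earn the same pay-off (Theorem 1). An optimal tandem is obtained by running the herd backwards.
- With any bounded log-concave signal, a long optimal tandem is worth exactly two numbers: the waiting time for the most favorable signal and the waiting time for the least favorable one (Theorem 2). For a symmetric signal and a uniform prior, the optimal error is
$$\frac{2-s}{2(\rho+1-s)}, \tag{1}$$
where $\rho$ is the largest likelihood ratio and $s\ge 0$ is its probability when the item is good.
- Among all signals with a given range of likelihood ratios, we find the smallest and the largest optimal error (Theorem 2).

Our starting point is the work of Wu, Poojary and Berry [9] on spending a budget to improve asymmetric binary signals. They observed that, in the absence of ties, a single history of each length avoids a cascade. They derived series for the two conditional cascade probabilities and found that the jumps of these series cancel. We explain the cancellation by showing that the series are the error probabilities of a Bayes test. The experiment behind that test is what solves the tandem problem.

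In related work, Hellman and Cover [10] solved the finite-memory problem for time-invariant rules. With one bit and a uniform prior, their optimum for a symmetric signal is $1/(\rho+1)$, which is (1) at $s=0$. We borrow their idea of reacting only to extreme signals. Cover, Freedman and Hellman [11] showed that optimal time-varying rules are deterministic likelihood-ratio rules, which leaves the thresholds to be found. Decay rates in long tandems are studied in [12], and stage-by-stage Neyman–Pearson rules with one bit in [13].

On the herding side, Sato and Shimizu [14, Theorem 4] proved that, with two states and no ties, a Blackwell improvement of a binary signal helps every agent. Theorem 1 gives such a comparison for any number of states. Log-concavity and hazard-ratio conditions appear in [15], [16] as conditions under which a cascade never starts. Here they determine the optimum of the planner's problem. All proofs are in the Appendix.

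## II. Preliminaries

### A. Model

The value of the item is $V\in\{G,B\}$, with prior probabilities $\pi_G,\pi_B>0$. We write $\mathbb P_V$ for probability given $V$. Agent $k$ receives a signal $S_k$, and the signals are i.i.d. given $V$. An action is either to buy ($Y$, also written $1$) or not to buy ($N$, also written $0$). The *error* of an action $A$ is
$$\pi_G\,\mathbb P_G(A=0)+\pi_B\,\mathbb P_B(A=1).$$
Let $\Lambda=d\mathbb P_G/d\mathbb P_B$ be the likelihood ratio of one signal.

**Assumption 1.** The two signal laws are distinct and mutually absolutely continuous, and $\rho_1:=\operatorname{ess\,sup}\Lambda$ and $\rho_2:=\operatorname{ess\,sup}(1/\Lambda)$ are finite.

A *binary* signal takes values in $\{H,L\}$ and has qualities $p_1=\mathbb P_G(H)$ and $p_2=\mathbb P_B(L)$, with $p_1+p_2>1$. Then $\rho_1=p_1/(1-p_2)$ and $\rho_2=p_2/(1-p_1)$, or equivalently
$$p_1=\frac{\rho_1(\rho_2-1)}{\rho_1\rho_2-1},\qquad p_2=\frac{\rho_2(\rho_1-1)}{\rho_1\rho_2-1}. \tag{2}$$
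For a general signal, we define $p_1,p_2$ by (2).

**Definition 1.** A signal is *log-concave* if, under $\mathbb P_B$, the variable $\log\Lambda$ has either a log-concave density or a positive log-concave mass function on a finite arithmetic progression.

Every binary signal is log-concave. So are a batch of coin flips, a Gaussian shift truncated to a fixed interval, and a signal whose private belief is uniform on a closed subinterval of $(0,1)$.

### B. Selfish decisions and cascades

In the *herd*, agent $n$ sees $S_n$ and $A_1,\dots,A_{n-1}$, and chooses $A_n$ to maximize her own expected pay-off. Buying pays $1$ if $V=G$ and $-1$ if $V=B$. Not buying pays $0$. A cascade occurs when an agent's action does not depend on her signal. Her action then reveals nothing, so the cascade never ends.

**Assumption 2.** An indifferent agent buys.

The opposite convention gives the same pay-offs in Theorem 1, by symmetry. For a given binary signal, ties occur for only countably many priors. In [9], an indifferent agent follows her signal. The two models coincide under a uniform prior when the cascade constant $a=\log\rho_1/\log\rho_2$ is irrational. We return to ties in Section IV.

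### C. Optimal One-Bit Learning Problem

**Definition 2.** A *one-bit protocol* of length $n$ consists of an initial bit $M_0$ and maps $f_1,\dots,f_n$, with
$$M_k=f_k(M_{k-1},S_k)\in\{0,1\}.$$
Its action is $M_n$. The tuple $(M_0,f_1,\dots,f_n)$ may be drawn at random, independently of the state and the signals.

Randomization does not improve the optimum, since a random protocol is a mixture of deterministic ones. Let $\varepsilon_n$ be the infimum of the error over protocols of length $n$. A protocol can hold its bit fixed, so $\varepsilon_n$ is non-increasing. For the same reason,
$$\varepsilon_\infty:=\lim_{n\to\infty}\varepsilon_n$$
is the infimum of the limiting error over infinite tandems. Our problem is to compute these quantities.

## III. Run-Length Analysis of Cascade Probability

### A. Lattice Reformulation

In this section and the next, signals are binary and we allow any number of states, as in [3]. A state is identified with the probability $\theta\in(0,1)$ of the signal $H$, and has an arbitrary prior. Buying pays $u(\theta)$, where $u$ is integrable.

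**Assumption 3.** The pay-off is *single-crossing*: for some $\theta_0\in(0,1)$, we have $(\theta-\theta_0)u(\theta)\ge0$ almost surely.

The two-state model is the case $\theta\in\{p_1,1-p_2\}$. For a pair $z=(j,i)$ of non-negative integers, put
$$m(z)=\mathbb E\big[u(\theta)\,\theta^j(1-\theta)^i\big],\qquad \mathbf h=(1,0),\quad \mathbf l=(0,1).$$
Suppose the history has revealed $j$ signals $H$ and $i$ signals $L$. The next agent buys on $H$ if and only if $m(z+\mathbf h)\ge0$, and buys on $L$ if and only if $m(z+\mathbf l)\ge 0$. We call $z$ *active* if she follows her signal, that is, if $m(z+\mathbf h)\ge0>m(z+\mathbf l)$. Part (b) below extends [9, Lemma 2].

**Lemma 1.**

(a) *If $m(z)\ge0$, then $m(z+\mathbf h)\ge0$. If $m(z)<0$, then $m(z+\mathbf l)<0$. In particular, every agent either follows her signal or cascades.*

(b) *Let $z$ be active. If $m(z+\mathbf h+\mathbf l)<0$, then $z+\mathbf h$ is active and an $N$ cascade starts at $z+\mathbf l$. Otherwise $z+\mathbf l$ is active and a $Y$ cascade starts at $z+\mathbf h$.*

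Let $X_k=\mathbf 1\{S_k=H\}$. If the first agent follows her signal, Lemma 1 gives a fixed sequence of gates $\circ_k\in\{\wedge,\vee\}$ such that
$$A_n=X_1\circ_1\big(X_2\circ_2(\cdots(X_{n-1}\circ_{n-1}X_n)\cdots)\big). \tag{3}$$
The gate is $\wedge$ in the first case of (b) and $\vee$ in the second. Formula (3) is a decision list [17], and its two gates are the hierarchy and the polyarchy of [18]. Evaluating it from the inside out takes one bit of memory. Thus $A_n$ is the output of a one-bit protocol that reads $S_n,\dots,S_1$, a sequence with the same law as $S_1,\dots,S_n$.

### B. The Two-Run Observer

Let $Z_n=(J_n,I_n)$, where $J_n$ is the length of the first run of $H$'s in $S_1,\dots,S_n$ and $I_n$ is the length of the first run of $L$'s. An absent run has length zero. For example, $LLHHHLH$ gives $(3,2)$. The *two-run observer* sees only $Z_n$. In particular, she is not told which run came first.

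Let $c_0$ be the indicator of $(0,0)$. For $n\ge1$, put
$$c_n(j,i)=\begin{cases}1,& j,i\ge1,\ j+i<n,\\ 2,& j,i\ge 1,\ j+i=n,\\ 1,&(j,i)\in\{(n,0),(0,n)\},\\0,&\text{otherwise.}\end{cases}$$

**Lemma 2.** *We have $\mathbb P_\theta(Z_n=(j,i))=c_n(j,i)\,\theta^j(1-\theta)^i$. Moreover, for $n\ge1$ and every function $\psi$,*
$$\sum_z c_n(z)\psi(z)=\sum_z c_{n-1}(z)\psi(z+\mathbf h)+\sum_{i=1}^{n-1}\psi(1,i)+\psi(0,n), \tag{4}$$
$$\sum_z c_n(z)\psi(z)=\sum_z c_{n-1}(z)\psi(z+\mathbf l)+\sum_{j=1}^{n-1}\psi(j,1)+\psi(n,0). \tag{5}$$

It is therefore optimal for the observer to buy exactly when $m(Z_n)\ge0$. Her expected pay-off is
$$W_n(u)=\sum_z c_n(z)\,m(z)^+ .$$

**Proposition 1.** *If the first agent follows her signal, then for every $n\ge 1$ and every $\theta$,*
$$\mathbb P_\theta(A_n=1)=\mathbb P_\theta\big(m(Z_n)\ge0\big).$$

This is an identity in law. On a given signal sequence, the herd and the observer may disagree.

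As $n\to\infty$, the run lengths become independent geometric variables $J$ and $I$. With two equally likely states and irrational $a$, the observer buys when $aJ>I$. Conditioning on $I=i+1$ gives
$$\mathbb P_\theta(aJ>I)=\sum_{i\ge0}(1-\theta)^i\,\theta^{\lfloor (i+1)/a\rfloor+1},$$
which is the series of [9, Proposition 1].

## IV. One-Bit Learning with Binary Signals

Each agent in the herd ignores the effect of her action on later agents. Nevertheless, the resulting gates are optimal for every horizon at once.

**Theorem 1.** *For every prior, every single-crossing pay-off and every $n\ge 1$, the largest expected pay-off of a one-bit protocol of length $n$ is $W_n(u)$. If the first agent of the herd follows her signal, then agent $n$ earns exactly $W_n(u)$, and (3), evaluated from the inside out, is an optimal protocol.*

*In particular, with two states, $\varepsilon_n$ and $\varepsilon_\infty$ equal*
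$$\varepsilon_n^{\rm bin}=\sum_{j,i}c_n(j,i)\min\big\{\pi_G\,p_1^j(1-p_1)^i,\ \pi_B(1-p_2)^jp_2^i\big\},$$
$$\varepsilon_\infty^{\rm bin}=\sum_{j,i\ge1}\min\big\{\pi_G\,p_1^j(1-p_1)^i,\ \pi_B(1-p_2)^jp_2^i\big\}. \tag{6}$$

When the first agent follows her signal, (6) is the probability of a wrong cascade. It is a locally uniformly convergent sum of continuous functions, which explains the cancellation of jumps in [9].

Assumption 2 cannot be dropped. For a uniform prior and $p_1=p_2=0.7$, formula (6) gives $39/158\approx0.247$. Agents who follow their signals at ties keep two histories active, and reach $9/58\approx0.155$. So the discontinuity found at this point in [9] takes the herd beyond every one-bit protocol.

Theorem 1 has several consequences for welfare.

**Corollary 1.** *Suppose the first agent follows her signal. Then the following hold for every agent.*

(a) *Her true expected pay-off cannot rise if all agents act on a different common prior over $\theta$ or a different common pay-off, subject to Assumption 3. With two states, this covers any flat tax or subsidy, with transfers excluded from welfare.*

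(b) *Her expected pay-off cannot rise if every signal is passed independently through the same binary channel.*

(c) *Her expected pay-off cannot fall if a finite-valued public message, independent of the signals given $\theta$, is released at the start, provided the first agent still follows her signal after each message.*

For two states without ties, (b) is due to Sato and Shimizu [14].

The theorem also applies to the budget problem of [9]. One of the two allocations proposed there puts the whole budget on the better quality. Under Assumption 2, all agents agree on this allocation.

**Proposition 2.** *Let $\pi_G=\pi_B$, $\frac12<p_1\le p_2$ and $0\le b<1-p_2$. Among the qualities $p_1'\ge p_1$, $p_2'\ge p_2$ with $p_1'+p_2'\le p_1+p_2+b$, the pair $(p_1,p_2+b)$ minimizes the error of agent $n$, and the optimal one-bit error $\varepsilon_n$, for every $n$.*

## V. One-Bit Learning with General Signals

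We return to two states and allow any signal satisfying Assumption 1.

### A. Waiting Times

For binary signals, $I$ has the law of the waiting time for an $H$, and $J$ has the law of the waiting time for an $L$. This suggests the following generalization.

**Definition 3.** The *waiting times* $T_1,T_2$ are independent given $V$ and have the following laws.

- If $\Lambda$ has an atom at $\rho_1$, then $T_1$ is geometric on $\{1,2,\dots\}$ with success probability $\mathbb P_V(\Lambda=\rho_1)$. Otherwise $T_1$ is exponential, with rate $\rho_1$ under $G$ and rate $1$ under $B$.
- If $\Lambda$ has an atom at $1/\rho_2$, then $T_2$ is geometric with success probability $\mathbb P_V(\Lambda=1/\rho_2)$. Otherwise $T_2$ is exponential, with rate $1$ under $G$ and rate $\rho_2$ under $B$.

Let $R=R(\pi_G,\pi_B)$ be the smallest error of a test based on $(T_1,T_2)$. Let $R^{\exp}$ be its value when both times are exponential.

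**Lemma 3.** *We always have $R\le R^{\exp}$. If $\pi_G\rho_1\ge\pi_B\rho_2$, then*
$$R^{\exp}=\pi_B\left[1-\frac{\rho_2(\rho_1-1)^2}{\rho_1(\rho_1\rho_2-1)}\Big(\frac{\pi_B\rho_2}{\pi_G\rho_1}\Big)^{1/(\rho_1-1)}\right]. \tag{7}$$
*Otherwise, the same formula holds with $(\pi_G,\rho_1)$ and $(\pi_B,\rho_2)$ exchanged.*

One bit cannot store a waiting time, but it can carry out the Bayes test on two of them.

**Proposition 3.** *For every signal and every prior, $\varepsilon_\infty\le R$.*

### B. Regular Signals

A *deadline* for $T_k$ is a random time in $[0,\infty]$ that is independent of $(V,T_1,T_2)$. If $T_k$ is geometric, its finite values must be integers.

**Definition 4.** A signal is *regular* if for every $\lambda\in[0,\infty]$ there are deadlines $\tau_1,\tau_2$ such that
$$\mathbb P_B(T_1>\tau_1)=\mathbb P_B(\Lambda<\lambda),\qquad \mathbb P_G(T_1>\tau_1)\le\mathbb P_G(\Lambda<\lambda),$$
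$$\mathbb P_G(T_2>\tau_2)=\mathbb P_G(\Lambda\ge\lambda),\qquad \mathbb P_B(T_2>\tau_2)\le\mathbb P_B(\Lambda\ge\lambda).$$

In words, each waiting time by itself is at least as informative as one signal, in the sense of Blackwell [19]. When both times are exponential, Jensen's inequality shows that constant deadlines are best. Regularity then says that, for all $\lambda$,
$$\mathbb P_G(\Lambda<\lambda)\ge\mathbb P_B(\Lambda<\lambda)^{\rho_1},\qquad \mathbb P_B(\Lambda\ge\lambda)\ge\mathbb P_G(\Lambda\ge\lambda)^{\rho_2}. \tag{8}$$

This condition on a single signal controls protocols of every length.

**Proposition 4.** *If the signal is regular, then $\varepsilon_n\ge R$ for every $n$ and every prior.*

**Proposition 5.** *Every log-concave signal is regular.*

### C. The Optimal Error

**Theorem 2.** *Let the signal satisfy Assumption 1.*

(a) *If the signal is log-concave, or more generally regular, then $\varepsilon_\infty=R$ for every prior.*

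(b) *For every signal, $\varepsilon_n\ge\varepsilon_n^{\rm bin}$ for all $n$, and*
$$\varepsilon_\infty^{\rm bin}\le\varepsilon_\infty\le R^{\exp}.$$
*For all $\rho_1,\rho_2$ and every prior, both bounds are attained. The lower bounds also hold for conditionally independent signals with different laws, if all their likelihood ratios lie in $[1/\rho_2,\rho_1]$.*

(c) *Suppose $\Lambda$ has no atom at $\rho_1$ or at $1/\rho_2$. Then $\varepsilon_\infty=R^{\exp}$ for every prior if and only if (8) holds.*

For signals that are not regular, we have these bounds and Proposition 3, but no exact formula.

To obtain (1), take a uniform prior and a log-concave signal that is *symmetric*, meaning that $\Lambda$ under $G$ has the law of $1/\Lambda$ under $B$. Put $\rho=\rho_1=\rho_2$ and $s=\mathbb P_G(\Lambda=\rho)$. A Bayes test buys if $T_1<T_2$, declines if $T_1>T_2$, and tosses a fair coin otherwise. For $s>0$, its error is
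$$\frac{(s/\rho)(1-s/2)}{1-(1-s)(1-s/\rho)}=\frac{2-s}{2(\rho+1-s)}.$$
For $s=0$, its error is $1/(\rho+1)$. In this class, a clock improves on the time-invariant optimum of [10] exactly when the extreme signals have positive probability.

For an arbitrary signal with $\rho_1=\rho_2=\rho$ and a uniform prior, part (b) reads
$$\frac{\rho+2}{2(\rho^2+\rho+1)}\le\varepsilon_\infty\le\frac1{\rho+1}.$$

Finally, we compare the herd with the optimum for continuous signals. The limit of the herd below follows from the theory in [4], [15]. The comparison uses Theorem 2.

**Corollary 2.** *Suppose $\log\Lambda$ has a log-concave density and $1/\rho_1<\pi_G/\pi_B<\rho_2$. The error of agent $n$ in the herd tends to $\pi_G(1-p_1)+\pi_B(1-p_2)$. This limit equals $\varepsilon_\infty$ if $\pi_G\rho_1=\pi_B\rho_2$, and is strictly larger otherwise. In particular, the herd attains the one-bit optimum for every such symmetric signal under a uniform prior.*

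## References

[1] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, vol. 100, no. 5, 1992.

[2] A. V. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, vol. 107, no. 3, 1992.

[3] I. Welch, "Sequential sales, learning, and cascades," *J. Finance*, vol. 47, no. 2, 1992.

[4] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, no. 2, 2000.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, no. 3, 1969.

[6] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 21, no. 1, 1975.

[7] J. D. Papastavrou and M. Athans, "Distributed detection by a large team of sensors in tandem," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, no. 3, 1992.

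[8] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "On learning with finite memory," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[9] S. Wu, P. Poojary, and R. Berry, "Observational learning with a budget," arXiv:2504.19396, 2025.

[10] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, 1970.

[11] T. M. Cover, M. A. Freedman, and M. E. Hellman, "Optimal finite memory learning algorithms for the finite sample problem," *Inf. Control*, vol. 30, no. 1, 1976.

[12] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[13] G. Zeng, X. Ren, and J. Wu, "Low-complexity distributed detection with one-bit memory under Neyman-Pearson criterion," arXiv:2104.10980, 2021.

[14] H. Sato and K. Shimizu, "Value of information in social learning," arXiv:2503.05015, version of July 2026.

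[15] L. Smith, P. N. Sørensen, and J. Tian, "Informational herding, optimal experimentation, and contrarianism," *Rev. Econ. Stud.*, vol. 88, no. 5, 2021.

[16] H. Herrera and J. Hörner, "A necessary and sufficient condition for information cascades," working paper, 2012.

[17] R. L. Rivest, "Learning decision lists," *Mach. Learn.*, vol. 2, no. 3, 1987.

[18] R. K. Sah and J. E. Stiglitz, "The architecture of economic systems: Hierarchies and polyarchies," *Amer. Econ. Rev.*, vol. 76, no. 4, 1986.

[19] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, 1953.

## VI. Appendix

### A. Proof of Lemma 1

Assumption 3 gives $m(z+\mathbf h)\ge\theta_0\,m(z)$. Since $m(z)=m(z+\mathbf h)+m(z+\mathbf l)$, we also have $m(z+\mathbf l)\le(1-\theta_0)m(z)$. These inequalities give the two implications in (a). Together, they show that an agent who buys on $L$ also buys on $H$.

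If $z$ is active, then (a) gives $m(z+2\mathbf h)\ge0>m(z+2\mathbf l)$. The behavior at $z+\mathbf h$ and at $z+\mathbf l$ is therefore determined by the sign of $m(z+\mathbf h+\mathbf l)$, as stated in (b). ∎

### B. Proof of Lemma 2

Let $j,i\ge1$. If $j+i<n$, then $Z_n=(j,i)$ exactly when the sequence begins with $H^jL^iH$ or $L^iH^jL$. These two probabilities sum to $\theta^j(1-\theta)^i$. If $j+i=n$, the whole sequence must be $H^jL^i$ or $L^iH^j$. The remaining values of $Z_n$ come from the two constant sequences.

Identity (4) is immediate for $n=1$. For $n\ge2$, compare the coefficients of $\psi(j,i)$.

- For $j\ge2$, we have $c_n(j,i)=c_{n-1}(j-1,i)$.
- For $j=1$, the difference $c_n(1,i)-c_{n-1}(0,i)$ is $1$ when $1\le i\le n-1$, and $0$ otherwise.
- For $j=0$, only $(0,n)$ occurs.

Identity (5) follows by exchanging the coordinates. ∎

### C. Proof of Proposition 1

Let $F_n^z(\theta)$ be the probability that the $n$th agent buys in a herd started at an active point $z$. We show by induction on $n$ that
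$$F_n^z(\theta)=\sum_{j,i}c_n(j,i)\psi(j,i),\qquad \psi(j,i)=\theta^j(1-\theta)^i\,\mathbf 1\{m(z+(j,i))\ge0\}.$$
For $n=1$, both sides equal $\theta$. Let $n\ge2$.

Suppose $m(z+\mathbf h+\mathbf l)<0$. Lemma 1(b) gives $F_n^z=\theta F_{n-1}^{z+\mathbf h}$. By induction, this is the first sum on the right of (4). The other terms of (4) vanish by Lemma 1(a), since $m(z+\mathbf h+\mathbf l)<0$ and $m(z+\mathbf l)<0$.

Suppose instead that $m(z+\mathbf h+\mathbf l)\ge0$. Then $F_n^z=(1-\theta)F_{n-1}^{z+\mathbf l}+\theta$. By induction, the first term is the first sum on the right of (5). In the other terms of (5), all indicators equal one by Lemma 1(a). Those terms sum to
$$\sum_{j=1}^{n-1}\theta^j(1-\theta)+\theta^n=\theta. \tag{9}$$
Taking $z=(0,0)$ and applying Lemma 2 completes the proof. ∎

### D. Proof of Theorem 1

Multiplying $u$ by a bounded non-negative function preserves Assumption 3. Replacing $u$ by $\theta u$ replaces $m(z)$ by $m(z+\mathbf h)$, and replacing it by $(1-\theta)u$ gives $m(z+\mathbf l)$. Thus (4) and (5), with $\psi=m^+$, read
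$$W_n(u)=W_{n-1}(\theta u)+\sum_{i=1}^{n-1}m(1,i)^++m(0,n)^+, \tag{10}$$
$$W_n(u)=W_{n-1}((1-\theta)u)+\sum_{j=1}^{n-1}m(j,1)^++m(n,0)^+. \tag{11}$$
By (9),
$$\sum_{j=1}^{n-1}m(j,1)+m(n,0)=m(1,0). \tag{12}$$
Comparing the coefficients $c_n$ and $c_{n-1}$ also gives
$$W_n(u)-W_{n-1}(u)=\sum_{z=(j,i):\,j+i=n-1}\big[m(z+\mathbf h)^++m(z+\mathbf l)^+-m(z)^+\big]\ge0. \tag{13}$$

*Upper bound.* We use induction on $n$, for all single-crossing $u$ at once. A protocol of length zero earns at most $m(0,0)^+=W_0(u)$.

Take a deterministic protocol of length $n\ge1$, and write $M=M_{n-1}$. Replacing $f_n$ by the Bayes rule given $(M,S_n)$ cannot lower the pay-off. For each $v\in\{0,1\}$, the function $u(\theta)\mathbb P_\theta(M=v)$ is single-crossing. By Lemma 1(a), the Bayes rule on $\{M=v\}$ is therefore one of $0$, $X_n$ and $1$.

These three rules are pointwise ordered. Exchanging the two labels of $M$ yields another protocol of length $n-1$, so we may assume $f_n(0,\cdot)\le f_n(1,\cdot)$. There are three cases.

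1. $M_n$ is $0$, $1$ or $M$. The pay-off is at most $W_{n-1}(u)$, which is at most $W_n(u)$ by (13).
2. $M_n$ is $X_n\wedge M$ or $X_n\wedge 1$. The pay-off is that of a protocol of length $n-1$ for $\theta u$. It is at most $W_{n-1}(\theta u)$, which is at most $W_n(u)$ by (10).
3. $M_n=X_n\vee M$. The pay-off is at most $m(1,0)+W_{n-1}((1-\theta)u)$, which is at most $W_n(u)$ by (11) and (12).

*Attainment.* We again use induction, the case $n=0$ being clear. If $m(n,0)<0$, then Lemma 1(a) makes $m$ negative on the support of $c_n$, and the constant $0$ earns $W_n(u)$. If $m(0,n)\ge0$, then $m$ is non-negative there, and the constant $1$ earns $W_n(u)$.

Otherwise, $m(n,0)\ge0>m(0,n)$. If $m(1,1)<0$, then (10) gives $W_n(u)=W_{n-1}(\theta u)$. This is earned by $X_n\wedge M$, with $M$ optimal for $\theta u$. If $m(1,1)\ge0$, then (11) and (12) give $W_n(u)=m(1,0)+W_{n-1}((1-\theta)u)$. This is earned by $X_n\vee M$, with $M$ optimal for $(1-\theta)u$.

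*The herd.* Multiply the identity of Proposition 1 by $u(\theta)$ and take expectations. Agent $n$ earns $W_n(u)$, and hence so does the protocol given by (3).

*Two states.* The pay-off of any action is $\pi_G$ minus its error. Applying $x-(x-y)^+=\min\{x,y\}$ to each term gives $\varepsilon_n^{\rm bin}$. The terms with $j+i=n$ have total probability tending to zero, which gives (6). ∎

### E. Proof of Corollary 1

In the original model, agent $n$ earns $W_n(u)$.

(a) Apply Lemma 1 to the model on which the agents act. The action $A_n$ is constant or has the form (3), so it is the output of a one-bit protocol. By Theorem 1, its true pay-off is at most $W_n(u)$.

(b) After relabeling the output if necessary, the new probability of $H$ is a non-decreasing affine function of $\theta$. If it is constant, so are the actions. Otherwise the new model satisfies Assumption 3, and $A_n$ is constant or has the form (3) in the noisy signals. It is then the output of a randomized one-bit protocol on the original signals, and Theorem 1 applies.

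(c) Let $\kappa_v(\theta)$ be the probability of message $v$. Agent $n$ now earns $\sum_vW_n(\kappa_vu)$. This is at least $W_n(u)$, because $\sum_v\kappa_v=1$ and the positive part is subadditive. ∎

### F. Proof of Proposition 2

Under a uniform prior the first agent follows her signal, so both errors equal $\varepsilon_n^{\rm bin}$. This quantity is symmetric in the two qualities. Exchanging them when $p_1'>p_2'$ preserves feasibility, so assume $p_1'\le p_2'$. Put $x=p_1'$ and $y=1-p_2'$. Then $y<\frac12<x$ and $x+y\le1$.

We have $1-2\varepsilon_n=\max_F[F(x)-F(y)]$, where $F(\theta)$ ranges over the purchase probabilities of the finitely many deterministic protocols. The purchase probability $F$ of agent $n$ is a maximizer. We claim that it satisfies $F'(x)\le F'(y)$.

By Lemma 1, $F$ is a sum of monomials $g(t)=t^k(1-t)^i$ with $(k-1,i)$ active. Thus $m(k,i)\ge0>m(k-1,i+1)$. Since $x(1-x)\ge y(1-y)$, we have $m(i+1,i+1)\ge0$, and Lemma 1(a) forces $k\le i+1$.

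If $i=0$, then $g'$ is constant. If $i\ge1$, the relation $m(z)=m(z+\mathbf h)+m(z+\mathbf l)$ gives
$$\begin{aligned}\tfrac12[g'(x)-g'(y)]&=k\,m(k-1,i)-i\,m(k,i-1)\\&=k\,m(k-1,i+1)+(k-i)\,m(k,i)-i\,m(k+1,i-1).\end{aligned}$$
Moreover,
$$2[m(k+1,i-1)-m(k,i)]=x^k(1-x)^{i-1}(2x-1)+y^k(1-y)^{i-1}(1-2y)\ge0.$$
Hence $\frac12[g'(x)-g'(y)]\le(k-2i)\,m(k,i)\le0$, which proves the claim.

Now move along $(x-t,y-t)$ for $0\le t\le p_1'-p_1$. The claim applies at every point of this path. The function $1-2\varepsilon_n$ is a maximum of finitely many polynomials in $t$, and its right derivative is at least that of any maximizer. It is therefore non-decreasing.

The path ends at qualities $(p_1,p_2'')$ with $p_2''\le p_2+b$. This signal is obtained from the one with qualities $(p_1,p_2+b)$ by a binary channel, because its likelihood ratios lie in the range of the latter (see (15) below). Corollary 1(b) completes the proof. ∎

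### G. Proof of Lemma 3

The sum of a geometric number of independent unit exponentials is exponential, with rate equal to the success probability. After rescaling, a geometric $T_k$ can therefore simulate the exponential one. This gives $R\le R^{\exp}$.

In the exponential case, the likelihood ratio of $(T_1,T_2)$ is
$$\frac{\rho_1}{\rho_2}\,e^{-(\rho_1-1)T_1+(\rho_2-1)T_2}.$$
The Bayes test declines exactly when $T_1>t_0+\frac{\rho_2-1}{\rho_1-1}T_2$, where $e^{-(\rho_1-1)t_0}=\pi_B\rho_2/(\pi_G\rho_1)$. If $t_0\ge0$, conditioning on $T_2$ and using (2) gives
$$\mathbb P_G(\text{decline})=(1-p_1)e^{-\rho_1t_0},\qquad \mathbb P_B(\text{decline})=p_2e^{-t_0}. \tag{14}$$
Since $\pi_G(1-p_1)e^{-\rho_1t_0}=\pi_Bp_2e^{-t_0}/\rho_1$, the error is $\pi_B[1-p_2(1-1/\rho_1)e^{-t_0}]$. This is (7). The other case follows by exchanging the states. ∎

### H. Proof of Proposition 3

Fix two signal events $E_1,E_2$ of positive probability, and two streams of signals that are independent given $V$. Let $K_r$ be the first time that $E_r$ occurs in stream $r$. Let $U\subset\{1,2,\dots\}^2$ be closed under lowering the first coordinate and raising the second.

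We decide whether $(K_1,K_2)\in U$ as follows. Suppose we know that $K_1\ge k_1$ and $K_2\ge k_2$, starting from $k_1=k_2=1$.

- If $(k_1,k_2)\in U$, test signal $k_1$ of stream 1. If it lies in $E_1$, then $(K_1,K_2)\in U$, and we stop with output $1$. Otherwise increase $k_1$ by one.
- If $(k_1,k_2)\notin U$, test signal $k_2$ of stream 2. If it lies in $E_2$, then $(K_1,K_2)\notin U$, and we stop with output $0$. Otherwise increase $k_2$ by one.

The sequence of tests is fixed in advance, each test uses a new signal, and the first success decides. Perform the first $n$ tests in reverse order, overwriting the stored bit at each success. This is a one-bit protocol, and it outputs $\mathbf 1\{(K_1,K_2)\in U\}$ whenever $K_1+K_2\le n$. Hence $\varepsilon_\infty$ is at most the error of that indicator.

The Bayes test on $(T_1,T_2)$ buys on a half-plane $\kappa_0-\kappa_1T_1+\kappa_2T_2\ge0$, with $\kappa_1,\kappa_2>0$. We choose the events $E_r$ and scales $s_r$ as follows.

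- If $T_r$ is geometric, let $E_r$ be the corresponding atom and put $s_r=1$.
- If $T_1$ is exponential, let $E_1=\{\Lambda\ge\rho_1-\delta\}$ and $s_1=\mathbb P_B(E_1)$.
- If $T_2$ is exponential, let $E_2=\{1/\Lambda\ge\rho_2-\delta\}$ and $s_2=\mathbb P_G(E_2)$.

Take $U=\{(k_1,k_2):\kappa_0-\kappa_1s_1k_1+\kappa_2s_2k_2\ge0\}$. If both times are geometric, the error is exactly $R$.

Otherwise let $\delta\downarrow0$. In each exponential coordinate $r$, we have $s_r\to0$, and the probability of $E_r$ in the other state is $(\rho_r+o(1))s_r$. So $(s_1K_1,s_2K_2)$ converges in law to $(T_1,T_2)$ in each state. The boundary of the half-plane has probability zero under the limit, so the error tends to $R$. ∎

### I. Proof of Proposition 4

We allow arbitrary non-negative weights $\pi_G,\pi_B$ in the definitions of the error and of $R$.

Let $\mathcal K$ be the set of pairs $f=(f_G,f_B)\in[0,1]^2$ for which some randomized test on $(T_1,T_2)$ buys with probability at least $f_G$ under $G$ and at most $f_B$ under $B$. This set is convex, and every $f\in\mathcal K$ satisfies
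$$\pi_G(1-f_G)+\pi_Bf_B\ge R(\pi_G,\pi_B).$$
Operations on pairs below are coordinatewise.

*Step 1: one-sided updates preserve $\mathcal K$.* Let $\alpha_V=\mathbb P_V(\Lambda\ge\lambda_0)$ and $\beta_V=\mathbb P_V(\Lambda<\lambda_1)$, for any thresholds $\lambda_0,\lambda_1$. We claim that $f\in\mathcal K$ implies
$$\alpha+(1-\alpha)f\in\mathcal K\qquad\text{and}\qquad(1-\beta)f\in\mathcal K.$$

Let $\phi$ be a test witnessing $f\in\mathcal K$, and take the deadline $\tau_1$ for $\lambda_0$. Buy if $T_1\le\tau_1$, and otherwise apply $\phi$ to $(T_1-\tau_1,T_2)$. By memorylessness, this pair has the law of $(T_1,T_2)$ conditionally on $T_1>\tau_1$, in each state. By regularity, the event $T_1\le\tau_1$ has probability $\alpha_B$ under $B$ and at least $\alpha_G$ under $G$. Since $x+(1-x)y$ is non-decreasing in both $x,y\in[0,1]$, the first inclusion follows.

For the second, take the deadline $\tau_2$ for $\lambda_1$. Decline if $T_2\le\tau_2$, and otherwise apply $\phi$ to $(T_1,T_2-\tau_2)$.

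*Step 2: two-sided updates.* Let $\lambda_1\le\lambda_0$ and $\gamma=1-\alpha-\beta\ge0$. We claim that if $f\in\mathcal K$ and $f_G\ge f_B$, then $\alpha+\gamma f\in\mathcal K$.

Applying Step 1 in the two possible orders shows that $\mathcal K$ contains
$$f'=\alpha+(1-\alpha)(1-\beta)f,\qquad f''=(1-\beta)\big(\alpha+(1-\alpha)f\big)=f'-\alpha\beta.$$
It therefore contains their mixture with weights $1-f_B$ and $f_B$. The $V$-coordinate of this mixture is
$$\alpha_V+\gamma_Vf_V+\alpha_V\beta_V(f_V-f_B).$$
The last term is zero for $V=B$ and non-negative for $V=G$. This proves the claim.

*Step 3: induction.* We show that every protocol of length $n$ has error at least $R$, for all weights. This is clear for $n=0$.

For $n\ge1$, take a deterministic protocol and replace its last map by the Bayes rule. On $\{M_{n-1}=v\}$, that rule buys exactly when $\Lambda(S_n)\ge\lambda_v$, for some $\lambda_v\in[0,\infty]$. Relabel $M_{n-1}$ so that $\lambda_1\le\lambda_0$. Then
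$$\mathbb P_V(M_n=1)=\alpha_V+\gamma_V\,\mathbb P_V(M_{n-1}=1).$$
The error of $M_n$ is thus $\pi_G\beta_G+\pi_B\alpha_B$ plus the error of $M_{n-1}$ for the weights $(\pi_G\gamma_G,\pi_B\gamma_B)$. By induction, it is at least
$$\pi_G\beta_G+\pi_B\alpha_B+R(\pi_G\gamma_G,\pi_B\gamma_B).$$

Let $f$ be the pair of purchase probabilities of a likelihood-ratio test on $(T_1,T_2)$ that attains the last term. Such a test has $f_G\ge f_B$. The displayed bound is exactly the error of the pair $\alpha+\gamma f$ for the weights $(\pi_G,\pi_B)$. That pair lies in $\mathcal K$ by Step 2, so its error is at least $R(\pi_G,\pi_B)$. ∎

### J. Proof of Proposition 5

Exchanging the states reflects and exponentially tilts the law of $\log\Lambda$, so it preserves log-concavity. It is therefore enough to construct $\tau_1$ for each lower tail of $\Lambda$. The sure event and the null event are handled by $\tau_1=0$ and $\tau_1=\infty$.

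*Density case.* Let $D=\log\rho_1-\log\Lambda$. It has a log-concave density $q$ on $[0,\log(\rho_1\rho_2)]$ under $B$, and density $\rho_1e^{-d}q(d)$ under $G$. For $0\le d<\log(\rho_1\rho_2)$, put
$$\varphi(d)=\mathbb E_B\big[e^{-(D-d)}\mid D>d\big].$$
A log-concave density has a non-decreasing hazard rate. So the law of $D-d$ given $D>d$ is stochastically smaller than that of $D$, and
$$\varphi(d)\ge\varphi(0)=1/\rho_1.$$
The hazard rate of $D$ at $d$ under $G$ is $1/\varphi(d)$ times its hazard rate under $B$. Integrating gives $\mathbb P_G(D>d)\ge\mathbb P_B(D>d)^{\rho_1}$. The deadline $\tau_1=-\log\mathbb P_B(D>d)$ therefore works.

*Lattice case.* Write $\Lambda=\rho_1\zeta^D$, with $0<\zeta<1$ and $D\in\{0,\dots,K\}$. Let $q_d=\mathbb P_B(D=d)$, with $q_d=0$ for $d>K$. Then $\mathbb P_G(D=d)=\rho_1\zeta^dq_d$.

For $0\le d<K$, let $v_V(d)=\mathbb P_V(D>d\mid D\ge d)$. Its odds $O_V(d)=v_V(d)/(1-v_V(d))$ are
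$$O_B(d)=\sum_{k\ge1}\frac{q_{d+k}}{q_d},\qquad O_G(d)=\sum_{k\ge1}\zeta^k\,\frac{q_{d+k}}{q_d}.$$
By log-concavity, the numbers $r_k=q_{d+k}q_0/(q_dq_k)$, for $1\le k\le K$, are at most $1$ and non-increasing in $k$.

The ratio $g_d:=O_B(d)/O_B(0)\in(0,1]$ is the average of the $r_k$ with weights $q_k$. The ratio $O_G(d)/O_G(0)$ is their average with weights $\zeta^kq_k$. Since $\zeta^k$ is also decreasing, Chebyshev's sum inequality gives $O_G(d)/O_G(0)\ge g_d$.

Let $N_0,\dots,N_{K-1}$ be independent, with $N_d$ geometric on $\{1,2,\dots\}$ with success probability $g_d$. For $0<w<1$, the number
$$\mathbb E\,w^{N_d}=\frac{g_dw}{1-(1-g_d)w}$$
has odds $g_d\,w/(1-w)$. Put $w_V=v_V(0)$, so that $\mathbb P_V(T_1>t)=w_V^t$ for integers $t\ge0$. Comparing odds gives
$$\mathbb E\,w_B^{N_d}=v_B(d),\qquad \mathbb E\,w_G^{N_d}\le v_G(d).$$
Since $\mathbb P_V(D>d)=v_V(0)\cdots v_V(d)$, the deadline $\tau_1=N_0+\dots+N_d$ works for the event $\{D>d\}$. ∎

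### K. Proof of Theorem 2

(a) Combine Propositions 3, 4 and 5.

(b) The upper bound follows from Proposition 3 and Lemma 3. For the lower bounds, we use the standard reduction to the extreme binary signal. For any signal with $\Lambda\in[1/\rho_2,\rho_1]$, the measures
$$Q_H=\frac{p_2\,\mathbb P_G-(1-p_1)\,\mathbb P_B}{p_1+p_2-1},\qquad Q_L=\frac{p_1\,\mathbb P_B-(1-p_2)\,\mathbb P_G}{p_1+p_2-1} \tag{15}$$
are probability laws on the signal space. They satisfy
$$\mathbb P_G=p_1Q_H+(1-p_1)Q_L,\qquad \mathbb P_B=(1-p_2)Q_H+p_2Q_L.$$
Each agent can therefore simulate her signal from a binary signal with qualities $(p_1,p_2)$. Different agents may use different simulations. Every protocol becomes a randomized protocol on binary signals, and Theorem 1 applies.

The binary signal attains the lower bound. For the upper bound, let $\log\Lambda$ have density proportional to $e^{\kappa x}$ on $[-\log\rho_2,\log\rho_1]$ under $B$. As $\kappa$ ranges over $\mathbb R$, the mean $\mathbb E_B\Lambda$ moves continuously from $1/\rho_2$ to $\rho_1$, so it equals $1$ for some $\kappa$. This defines a log-concave signal without atoms, and (a) gives $\varepsilon_\infty=R^{\exp}$.

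(c) Sufficiency follows from (a). For necessity, suppose the first inequality in (8) fails. Then the probabilities $\gamma_V=\mathbb P_V(\Lambda<\lambda)$ satisfy $0<\gamma_G<\gamma_B^{\rho_1}$ for some $\lambda$.

Let the last agent output $1$ if $\Lambda\ge\lambda$, and otherwise copy the incoming bit. Applying Proposition 3 to the earlier agents gives
$$\varepsilon_\infty\le\pi_B(1-\gamma_B)+R^{\exp}(\pi_G\gamma_G,\pi_B\gamma_B).$$
For large $\pi_G/\pi_B$, formula (7), which is homogeneous in the weights, applies to both pairs of weights. The right side then equals
$$\pi_B-\big(\pi_B-R^{\exp}(\pi_G,\pi_B)\big)\Big(\frac{\gamma_B^{\rho_1}}{\gamma_G}\Big)^{1/(\rho_1-1)}<R^{\exp}(\pi_G,\pi_B).$$
If the second inequality in (8) fails, exchange the roles of the states. ∎

### L. Proof of Corollary 2

Let $\mu_n$ be the probability of $G$ given $A_1,\dots,A_n$. At public odds $o\in(1/\rho_1,\rho_2)$, an agent buys exactly when $o\Lambda\ge1$. After an $N$, the odds become
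$$\mathbb E_B[o\Lambda\mid o\Lambda<1]=\varphi(\log(o\rho_1))\in[1/\rho_1,1),$$
with $\varphi$ as in the proof of Proposition 5. Symmetrically, after a $Y$ they lie in $[1,\rho_2]$. The two endpoints are absorbing. So the odds remain in $[1/\rho_1,\rho_2]$, and the error of agent $n$ is $\mathbb E\min\{\mu_n,1-\mu_n\}$.

The bounded martingale $\mu_n$ converges almost surely. On a compact subset of the open interval, both updates move the odds by an amount bounded away from zero. The limiting odds are therefore $1/\rho_1$ or $\rho_2$. At both of these points,
$$\min\{\mu,1-\mu\}=\mu(1-p_1)+(1-\mu)(1-p_2).$$
Since $\mathbb E\mu_\infty=\pi_G$, bounded convergence gives the stated limit.

By (14), this limit is the error of the test on $(T_1,T_2)$ with $t_0=0$. That test is Bayes if and only if $\pi_G\rho_1=\pi_B\rho_2$. Theorem 2(a) completes the proof. ∎
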